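# Progressive Identification Recovers Every True Label without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), the true label of each training instance is hidden in a set of candidates. The progressive identification method PRODEN reweights the candidates by the current predictions and often comes close to supervised accuracy. Existing theory describes risk minimizers and does not explain this, since a large model can fit every choice of candidates. We analyze the training dynamics over an infinite time horizon. For linear and kernel models, we prove that whenever PRODEN succeeds on the noiseless population, it also identifies *every* label of a large sample with high-dimensional noise, keeps these labels *forever*, and follows the direction of the supervised oracle. On Gaussian mixtures with orthonormal means and moderate overparameterization, the unmodified method attains the exact information-theoretic threshold for identification, at every ambiguity degree below one. Refreshing the weights only periodically produces a phase transition to overfitting. Finally, we show that PRODEN can fail on the population, and that a finite warm-up removes this failure for all separated classes, with universal kernels and with two-layer ReLU networks of polylogarithmic width.

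## 1 Introduction

Exact annotations are expensive, and it is often much cheaper to narrow a label down to a few possibilities. *Partial-label learning* (PLL) (Jin & Ghahramani, 2003; Cour et al., 2011) studies how to train a classifier from such candidate sets and how to find the true label inside each of them.

Lv et al. (2020) made PLL compatible with modern models through PRODEN. The method trains on a weighted sum of the losses of the candidates and continually resets the weights to the normalized predictions. Simple methods of this kind remain competitive (Wang et al., 2025). In the original experiments, PRODEN was close to an oracle trained on the true labels and did not degrade with long training, whereas an EM variant that refreshed the weights rarely did overfit. The authors attributed this to the tendency of models to learn shared patterns before individual examples (Arpit et al., 2017).

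However, their theorems concern the minimizers of a different loss. For a model that can memorize the sample, minimizing the training loss says nothing about identification, because any selection of one candidate per instance can be fitted. The basic question has therefore remained open: *does the training process find the true labels, and does it keep them?*

We answer this question for the gradient flow of the method. Our contributions are as follows:

- **No overfitting.** For linear and kernel models, success on the population implies that all training labels are identified at all later times, with the direction of the supervised oracle (Theorem 1). On Gaussian mixtures, unmodified PRODEN reaches the exact threshold below which no method can identify all labels (Corollary 1).
- **The role of seamless updates.** Periodic refreshing succeeds when the period is much shorter than the memorization time and overfits when it is much longer (Theorem 3).
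- **A universal solution.** PRODEN can permanently mislabel a whole class under the original assumptions (Theorem 4). After a finite warm-up it succeeds for all separated classes, including with finite ReLU networks (Theorem 5).

## 2 Background

This section fixes the data model and the training dynamics, and reviews related work.

### 2.1 Ordinary Multi-Class Classification

Let $\mathcal H$ be a separable Hilbert space and $[c]$ the label space. A *signal* $s$ and its label $y$ have a fixed distribution with compact support $\mathcal K\subset\mathcal H\times[c]$. The learner observes
$$x=s+z,$$
where $z$ is independent of $(s,y)$ and is Gaussian with mean zero and covariance $\sigma^2I$ on a $d$-dimensional subspace. Both $\sigma$ and $d$ may depend on the sample size $n$. We write
$$\lambda=\sigma^2d/n,$$
and we will see that $1/\lambda$ is the time scale of memorization. Two cases are of main interest:

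- In a *kernel model*, $\sigma=0$ and $s$ is the feature vector of an input.
- In a *Gaussian mixture*, $s=\mu_y$, every class has positive probability, $\sigma>0$, and the noise subspace contains the means.

A linear model $W:\mathcal H\to\mathbb R^c$ has rows $W_k$, Frobenius norm $\|W\|$ and scores $f=Wx$. Let $\operatorname{gap}(f,y)=f_y-\max_{k\ne y}f_k$. For linear models we assume that the signals are separable, so that
$$W^*=\arg\min\{\|W\|:\operatorname{gap}(Ws,y)\ge1\text{ on }\mathcal K\}$$
exists. This is the supervised maximum-margin classifier. The distance from the signals to its decision boundary is
$$\varrho=\min_{(s,y)\in\mathcal K,\ k\ne y}\frac{\langle W^*_y-W^*_k,s\rangle}{\|W^*_y-W^*_k\|}.$$

### 2.2 Partial-Label Learning

In PLL the learner receives i.i.d. pairs $(x_i,S_i)_{i\le n}$ with $y_i\in S_i\subseteq[c]$. The set $S$ may depend arbitrarily on $s$ and $z$. We require only that the law $P$ of $(s,y,S)$ is fixed and has *small ambiguity degree*:
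$$\Pr(k\in S\mid s)\le\gamma<1\qquad\text{for all }k\ne y.\tag{1}$$

Under (1), Liu & Dietterich (2014) proved learnability by empirical risk minimization, and Lv et al. (2020) proved consistency of the minimal loss. Feng et al. (2020) and Wu et al. (2023) obtained consistent risks for particular ways of generating $S$. These results concern minimizers.

Three works are closer to identification. Cabannes et al. (2021) proved exponential rates for a disambiguation defined by a non-convex program. Xu et al. (2023) analyzed the removal of false candidates, assuming that the fitted model is accurate in each round. Bhattacharjee & Manwani (2019) gave mistake bounds for perceptrons that average the candidate scores.

### 2.3 Progressive Identification

For scores $f$ and a set $S$, define
$$p=\operatorname{softmax}(f),\qquad \varepsilon=1-p(S),\qquad w=\frac{p\,\mathbf 1_S}{1-\varepsilon},\qquad v=\frac{p\,\mathbf 1_{S^c}}{\varepsilon},\qquad \ell=-\log p(S).$$
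PRODEN takes cross-entropy steps toward the weights $w$. Its small-step limit, started from uniform weights, is
$$\dot W=\frac1n\sum_{i=1}^n u_ix_i^\top,\qquad u_i=w_i-p_i,\qquad W(0)=0.\tag{2}$$

**Lemma 1.** *Let $y\in S\neq[c]$. Then $u=\varepsilon(w-v)=-\nabla_f\ell$ and $p_y\ell\le(1-\varepsilon)\ell\le\varepsilon\le\ell$. Moreover,*
$$\nabla_f^2\ell\succeq-2\varepsilon(1-w_y)I,\tag{3}$$
*and for every probability vector $\omega$ on $S$,*
$$\langle\omega-v,f\rangle\le\log\frac c\varepsilon,\qquad \langle w-v,f\rangle\ge\log\frac{1-\varepsilon}{c\,\varepsilon}.\tag{4}$$

Examples with $S=[c]$ have $u=0$ and $\ell=0$. Thus (2) is the gradient flow of the non-convex loss $L=\frac1n\sum_i\ell_i$.

The *population flow* $\bar W$ is (2) with $x=s$ and with the average replaced by the expectation under $P$. We say that it *identifies the labels* if $\min_{\mathcal K}\operatorname{gap}(\bar W(t)s,y)\to\infty$.

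The closest analysis of these dynamics is by Zombori et al. (2024), who showed that on a single example the initially most probable candidate wins. For noisy labels, Liu et al. (2020) established early learning followed by memorization in a Gaussian mixture. Takahashi (2022) studied the benefit of many small pseudo-label updates in semi-supervised learning. For ordinary labels the loss is convex, and convergence to the maximum-margin direction is due to Soudry et al. (2018).

## 3 Learning without Overfitting

In this section, we transfer success from the population to the sample, derive a sharp threshold, and compare with iterative EM. Below, "w.h.p." means with probability tending to one as $n\to\infty$, and $\Phi$ is the standard normal distribution function. All proofs are in the Supplementary Material.

### 3.1 Equivalence to the Supervised Oracle

**Theorem 1.** *Suppose that the population flow identifies the labels, and let $\delta\in(0,1)$. There is $\psi=\psi(P,\delta)$, and for every $\eta>0$ there is a time $T$, with the following property. If*
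$$d\ge\psi n,\qquad \lambda\to0,\qquad \sigma\sqrt{2\log n}\le(1-\delta)\varrho,$$
*then w.h.p., simultaneously for all $t\ge T$,*
$$\min_{i\le n}w_{i,y_i}(t)\ge1-c\,t^{-\delta/2}\qquad\text{and}\qquad\Big\|\frac{W(t)}{\log t}-W^*\Big\|\le\eta.\tag{5}$$
*For small $\eta$, the test error is then at most $c\,\Phi(-(1-C\eta)\varrho/\sigma)$, where $C$ depends only on $P$. It is zero if $\sigma=0$.*

*Conversely, if (5) holds in this regime for a sufficiently small $\eta$, then the population flow identifies the labels.*

The time $T$ does not depend on $n$, and there is no stopping time. The noise may have norm $\sigma\sqrt d\to\infty$, so a tiny change of $W$ can flip any single training label. The first bound in (5) therefore does not follow from the second. We obtain it by a leave-one-out argument in the spirit of Ma et al. (2020). The main step shows that the negative curvature in (3) has a finite integral along the trajectory.

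### 3.2 Sharp Identification Threshold

The hypothesis of Theorem 1 holds in two basic cases.

**Theorem 2.** *The population flow identifies the labels if either*

*(a) $S=\{y\}$ almost surely, or*

*(b) $\langle s,s'\rangle\ge0$ for signals with equal labels and $\langle s,s'\rangle=0$ for signals with different labels.*

Case (a) is the supervised oracle, which thus satisfies (5) with the same $W^*$. Case (b) covers nonnegative kernels whose range is shorter than the distance between the classes. It also covers orthogonal class means.

**Corollary 1.** *Consider a Gaussian mixture with orthonormal means and $\sigma^{-2}=\beta\log n$.*

*(a) If $\beta>4$, there is $\psi$ such that the following holds whenever $\psi n\le d=o(n\log n)$. For every $\eta>0$ there is $T$ such that w.h.p., at all times $t\ge T$, PRODEN identifies all $n$ labels and has test error at most $n^{-\beta/4+\eta}$. The Bayes error is $n^{-\beta/4+o(1)}$.*

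*(b) Let $\beta<4$. Suppose that $S$ is independent of $z$ given $y$, and that some set has positive probability under two different labels. Then every method, even one that knows the distribution, misidentifies a training label w.h.p.*

The constant $4$ is the known exact recovery threshold for Gaussian mixtures in this range of $d$ (Chen & Yang, 2021; Ndaoud, 2022). The new statement is that PRODEN attains it, together with the Bayes error exponent, for every $\gamma<1$ and without knowing how the candidates were generated.

### 3.3 Critical Refresh Period

The iterative EM variant uses (2) but recomputes the weights only at times $0,\tau,2\tau,\dots$.

**Theorem 3.** *Consider a Gaussian mixture with linearly independent means, $d\ge9n$ and $\Pr(|S|>1)>0$. Let $\tau\to\infty$, fix an integer $R\ge1$, and consider time $R\tau$.*

*(a) If $\lambda\tau\to0$, the test error tends to zero in probability, and*
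$$\frac1n\sum_iw_{i,y_i}\ge1-c\Big(1-\frac{1-\gamma}c\Big)^R-o_P(1).$$

*(b) If $\lambda\tau\to\infty$, then $\frac1n\sum_i\big\|w_i-\mathbf 1_{S_i}/|S_i|\big\|_1\to0$ in probability, and w.h.p. the test error is at least $C^{-1}\Phi(-C\sqrt{d/n})$, where $C$ depends only on $P$. This remains true for growing $R=o(\lambda\tau/\log^2(\lambda\tau))$.*

For example, take $d=\psi n$ in Corollary 1(a). EM with long M-steps keeps its uniform weights and has test error bounded below by a constant. On the same data, PRODEN identifies every label and has polynomially small error. This is the contrast that Lv et al. (2020) observed experimentally.

## 4 Universal Solution

By Theorem 1, the remaining obstacle is the population flow. It can fail even under the *binomial flipping* of Lv et al. (2020). In that process each false label enters $S$ independently with probability $q$, and a random false label is added if none entered.

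**Theorem 4.** *There are three classes, each consisting of one signal, with linearly independent signals and the following property. For binomial flipping with any $q<1$, the population flow gives weight $O(t^{-2})$ to the true label throughout class 1.*

Here the labels are deterministic, (1) holds, and the model can represent any scores. The failure occurs because the other classes push the true label down, while the force that should restore it is proportional to its own probability.

This suggests a repair. PRODEN divides the non-candidate mass $\varepsilon$ among the candidates in proportion to their probabilities. The *additive rule* divides it equally, which gives the target $p\,\mathbf 1_S+\varepsilon\mathbf 1_S/|S|$ and the residual $u=\varepsilon(\mathbf 1_S/|S|-v)$. This is the descent direction of the Libra loss of Zombori et al. (2024), scaled by $\varepsilon$. We need it only as a warm-up.

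> **Algorithm 1: PRODEN with an additive warm-up**
>
> **Input:** a partial-label training set and a threshold $\varepsilon_0$.
> 1. Initialize the output layer at zero.
> 2. Train with the additive rule until the average of $\varepsilon$ falls to $\varepsilon_0$.
> 3. Train with PRODEN from then on.

**Theorem 5.** *Suppose that the inputs lie in $\mathbb R^{d_0}$, the classes have disjoint compact supports, and (1) holds. Let $\varepsilon_0$ be a sufficiently small constant.*

*(a) Let the signals be the feature vectors of a continuous universal kernel. Then the population version of Algorithm 1 switches at a finite time $T_0$ and identifies the labels. Theorem 1 holds for the sample flow that switches at $T_0$.*

*(b) Let $s$ be the input itself, with $\sigma=0$, and let $f(s)=A\operatorname{ReLU}(B\tilde s)/\sqrt m$ with $\tilde s=(s,1)$. Start from $A=0$ and standard Gaussian $B$, and train both layers by the flow of Algorithm 1. There are constants $C,T$ such that for any width $m\ge C\log^2n$, w.h.p.,*
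$$p_y(s)\ge1-C/\sqrt t\qquad\text{for all }(s,y)\in\mathcal K\text{ and all }t\ge T.$$

In part (b), all training labels are identified and the test error is zero from a fixed time onward, however far the hidden layer later moves. The proof follows Telgarsky (2022) in building a margin near initialization and then preserving it by the monotonicity argument of Lyu & Li (2020), both developed for ordinary labels.

## 5 Conclusion

We showed that progressive identification can recover every true label and retain it indefinitely, even when the model could memorize any other choice. Its advantage over iterative EM comes from refreshing the weights before memorization begins. Its possible failure lies in the population dynamics and is removed by a warm-up. Our results concern gradient flow with the cross-entropy loss, and their constants depend on the distribution. They do not cover fixed step sizes, deeper networks, or identification when $\lambda$ does not vanish.

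---

# Supplementary Material

## A Proof of Lemma 1 and Auxiliary Facts

**Proof of Lemma 1.** We have $p=(1-\varepsilon)w+\varepsilon v$ and $\ell=\log\sum_ke^{f_k}-\log\sum_{k\in S}e^{f_k}$. This gives the formulas for $u$. The bounds on $\ell$ follow from $\varepsilon\le-\log(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$.

Write $\Sigma(p)=\operatorname{diag}(p)-pp^\top$. Variance is concave in the distribution, so $\nabla^2\ell=\Sigma(p)-\Sigma(w)\succeq-\varepsilon\Sigma(w)$. Since $\operatorname{tr}\Sigma(w)\le1-w_y^2\le 2(1-w_y)$, we obtain (3).

In (4) we may replace $f$ by $\log p$. Let $\mathrm H\in[0,\log c]$ denote entropy. Both bounds follow from
$$\langle\omega,\log p\rangle\le0,\qquad \langle v,\log p\rangle=\log\varepsilon-\mathrm H(v),\qquad \langle w,\log p\rangle=\log(1-\varepsilon)-\mathrm H(w).\qquad∎$$

We write $|\cdot|$ for the Euclidean norm of a score vector. Changing every score by at most $\xi$ multiplies each $p_k$ and $w_k$ by at most $e^{2\xi}$. Under both update rules, $u$ is globally Lipschitz in $f$ and $|u|\le\sqrt2\,\varepsilon$.

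**Lemma 2.** *Let parameters $\Theta$ follow the gradient flow of $L$ on $[a,t]$, with $\|\dot\Theta\|\ge L/\Lambda$. Then $1/L(t)\ge1/L(a)+(t-a)/\Lambda^2$, and the length of the path is at most*
$$\min\Big\{\Lambda\log\frac{L(a)}{L(t)},\ \ \Lambda\log^+(tL(a))+1\Big\}.$$
*For a linear model, the hypothesis holds with $\Lambda=\|U\|/(1-\zeta)$ if every example satisfies $(Ux)_y-(Ux)_l\ge1$ for all $l\notin S$ and $(2|Ux|+1)(1-p_y)\le\zeta<1$.*

*Proof.* From $\dot L=-\|\dot\Theta\|^2$ we get $(1/L)'\ge\Lambda^{-2}$ and $\|\dot\Theta\|\le-\Lambda\dot L/L$. Once $L\le1/t$, Cauchy–Schwarz bounds the remaining length by $1$. For the last claim, Lemma 1 gives
$$\langle u,Ux\rangle\ge p_y\ell\,\big(1-2|Ux|(1-p_y)\big)\ge(1-\zeta)\ell.$$
Averaging yields $\langle\dot W,U\rangle\ge(1-\zeta)L$. ∎

**Projection inequality.** If $V_0$ is the minimum-norm point of a closed convex set containing $V$, then
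$$\|V-V_0\|^2\le\|V\|^2-\|V_0\|^2.\tag{6}$$

**Richness.** Call a measure $Q$ on examples *$(\theta,\alpha)$-rich* if $Q(\|s'-s\|\le\theta,\ k\notin S')\ge\alpha$ for all $(s,y)\in\mathcal K$ and $k\ne y$. Cover each class by finitely many balls of radius $\theta/2$ centred in its support. By (1) and the law of large numbers, every $\theta>0$ has an $\alpha>0$ for which $P$ is rich, and w.h.p. so is the sample, even with any one example deleted.

If $Q$ is rich and $f$ is $K$-Lipschitz in $s$, then
$$p_k(s)\le\alpha^{-1}e^{2K\theta}\,\mathbb E_Q\,\varepsilon\qquad\text{for all }(s,y)\in\mathcal K,\ k\ne y.\tag{7}$$
Indeed, some example within distance $\theta$ of $s$ excludes $k$ and has $p_k\le\varepsilon\le\mathbb E_Q\varepsilon/\alpha$.

**Gaussian noise.** For $k\ge n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt n+a$ of $\sqrt k$ with probability at least $1-2e^{-a^2/2}$ (Davidson & Szarek, 2001). Hence for $d\ge9n$, w.h.p.,
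$$\frac1n\sum_i|Mz_i|^2\le4\lambda\|M\|^2\ \text{ for all }M,\qquad \big(\langle x_i,x_j\rangle\big)_{ij}\succeq\frac{\lambda n}4I.\tag{8}$$
For the second bound, project onto the part of the noise subspace orthogonal to all $s_i$, which has dimension at least $d-n$.

## B Proof of Theorem 1

Constants $C$ depend only on $P$. We choose $\psi$ large, then $\eta$ small (which loses nothing), then $\theta$ small, then $T$ large. Finally $n\to\infty$, and $o(1)$ refers to this limit. The proof allows all flows to use the additive rule until a fixed time $T_0<T$.

Let $W^{(i)}$ be the flow (2) with the $i$-th summand deleted. The letter $V$ denotes any of the $n+1$ flows $W,W^{(1)},\dots,W^{(n)}$, and $L_V$ denotes its loss. Since $n\Phi(-\sqrt{2\log n})\to0$, the assumption on $\sigma$ gives, w.h.p.,
$$\operatorname{gap}(W^*x_i,y_i)\ge\delta\qquad\text{for all }i.\tag{9}$$

### Step 1: Bounded times

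By (8), the vector field of each $V$ is $C$-Lipschitz. At $\bar W(t)$, it differs from the population field by at most
$$C\sqrt\lambda\,(1+\|\bar W(t)\|)+C\max_i\|x_i\|/n$$
plus the sampling error of $\frac1n\sum_iu(\bar Ws_i,S_i)s_i^\top$. That error is common to all flows and has expected norm $O(n^{-1/2})$. By Grönwall's inequality,
$$\max_V\sup_{t\le T}\|V(t)-\bar W(t)\|\to0$$
in probability, for every fixed $T$. This proves the converse: $\bar W$ inherits the second bound in (5), so its gaps are at least $(1-C\eta)\log t$.

Now suppose that $\bar W$ identifies the labels. Apply Lemma 2 to $\bar W$ with $U=W^*$ and a late starting time. For large $t$, its loss is at most $2\|W^*\|^2/t$ and its norm is at most $(1+\theta/2)\|W^*\|\log t$. Therefore, w.h.p., every $V$ satisfies
$$L_V(T)\le C/T,\qquad\|V(T)\|\le(1+\theta)\|W^*\|\log T.\tag{10}$$

### Step 2: Correct labels force the oracle direction

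Call $V$ *good up to $t$* if each of its own examples has gap at least $\frac\delta4\log r$ at all times $r\in[T,t)$. We claim that this implies
$$L_V(t)\le C/t,\qquad \operatorname{length}(V|_{[T,t]})\le C\log t,\qquad\|V(t)-W^*\log t\|\le\eta\log t.\tag{11}$$

Let $J=\{i:|W^*z_i|>\theta/4\}$. Let $E$ be the minimum-norm map with $Ex_i=W^*z_i$ for $i\in J$ and $Ex_i=0$ otherwise. If $\sigma=0$, then $E=0$. Otherwise, (8) and a fourth-moment bound give
$$\|E\|^2\le\frac4{\lambda n}\sum_{i\in J}|W^*z_i|^2=O_P(\sigma^4/\lambda)=O_P(\sigma^2n/d)=o_P(1).$$
So $U=(1+\theta)(W^*-E)$ has gap at least $1$ on every example. Also $|Ux_i|\le C$ and, w.h.p., $\|U\|\le(1+2\theta)\|W^*\|$.

Lemma 2 applies with $\zeta=CT^{-\delta/4}$. Together with (10), it gives the first two bounds in (11) and
$$\|V(t)\|\le(1+4\theta)\|W^*\|\log t.$$

Fix $(s,y)\in\mathcal K$ and $k\ne y$. At least $\alpha n$ examples of $V$ have signals within $\theta$ of $s$ and exclude $k$. By Markov's inequality and (8), one of them has both $\ell_i\le3L_V/\alpha$ and $|Vz_i|^2\le12\lambda\|V\|^2/\alpha$. Hence the scores $Vs$ satisfy
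$$p_k\le(3L_V/\alpha)\,e^{2\|V\|(\theta+o(1))}\le t^{-1+C\theta}.$$
Thus $\operatorname{gap}(Vs,y)\ge(1-C\theta)\log t$ on $\mathcal K$. Applying (6) to $V/((1-C\theta)\log t)$ gives $\|V/\log t-W^*\|\le C\sqrt\theta\le\eta$. This proves (11).

It remains to show that $W$ keeps gaps of at least $\frac\delta2\log t$ for all $t\ge T$. If $\sigma^2d\le\psi$, then $\|x_i\|\le C\sqrt\psi$. In that case (9) and (11) give these gaps at time $t$ whenever $W$ is good up to $t$, and continuity finishes the argument. From now on, assume $\lambda n=\sigma^2d>\psi$.

### Step 3: Leave-one-out stability up to $t_1=\exp(n^3)$

Let $\Pi_i$ project onto the span of $s_i$ and $\{x_j\}_{j\ne i}$. This space has dimension at most $n$ and is independent of $z_i$. Put $\nu=\psi^{-1/2}$. Chi-square concentration gives $\|\Pi_iz_i\|^2\le2\sigma^2n$ and $\|z_i\|^2=(1+o(1))\lambda n$ for all $i$, w.h.p. Therefore
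$$\|\Pi_ix_i\|\le C\nu\sqrt{\lambda n},\qquad\|x_i\|\le2\sqrt{\lambda n},\qquad\lambda_i:=\frac{\|x_i-\Pi_ix_i\|^2}n\in[\lambda/2,4\lambda].\tag{12}$$

Set $\Delta_i=W\Pi_i-W^{(i)}$. Only example $i$ moves $W$ outside the range of $\Pi_i$, so
$$Wx_i=W^{(i)}x_i+\Delta_i\Pi_ix_i+\lambda_i\int_0^tu_i,\qquad Wx_j=W^{(i)}x_j+\Delta_ix_j\quad(j\ne i).\tag{13}$$
Moreover,
$$\dot\Delta_i=\frac1n\sum_{j\ne i}\big[u(Wx_j,S_j)-u(W^{(i)}x_j,S_j)\big]x_j^\top+\frac1nu_i(\Pi_ix_i)^\top.$$
By Grönwall's inequality, $\|\Delta_i(T)\|\le C_T\|\Pi_ix_i\|/n$, with $C_T$ independent of $n$.

For $t\ge T$, let $h_{ij}(t)$ be the maximum of $2\varepsilon(1-w_{y_j})$ for example $j$ over the segment from $Wx_j$ to $W^{(i)}x_j$. By (3) and (8),
$$\frac{d}{dt}\|\Delta_i\|\le h_i\|\Delta_i\|+\frac{\sqrt2\,\varepsilon_i\|\Pi_ix_i\|}n,\qquad h_i:=\frac Cn\sum_{j\ne i}h_{ij}+8\lambda\max_{j\ne i}h_{ij}.\tag{14}$$

Let $t_2$ be the largest time in $[T,t_1]$ such that all $n+1$ flows are good up to $t_2$ and $\int_T^{t_2}h_i\le1$ for all $i$. We show that on $[T,t_2]$ all gaps are at least $\frac\delta2\log t$ and all these integrals are at most $\frac12$. Continuity then forces $t_2=t_1$.

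*Influence of one example.* Let $a_i(t)=\int_T^t\varepsilon_i$. By (12), (14) and $\lambda\to0$,
$$|\Delta_i\Pi_ix_i|\le C\nu^2\lambda a_i+o(1),\qquad|\Delta_ix_j|\le C\nu\lambda a_i+o(1).\tag{15}$$

*The independent part.* The curve $Y_i(t)=W^{(i)}(t)-W^*\log t$, for $t\ge T$, is independent of $z_i$. Mark its points at arc lengths $0,1/n,2/n,\dots$, using at most $n^5$ marks. A mark $Y$ violates $|Yz_i|\le4\sigma\sqrt{\log n}\,\|Y\|$ with probability at most $2cn^{-8}$. So w.h.p. there is no violation for any $i$.

By (11), the curve has length at most $Cn^3$ on $[T,t_2]$, so each point of that part lies within $1/n$ of a mark. Since $\sigma\sqrt{\log n}\le C$ and $\|z_i\|/n=o(1)$, we get $|Y_i(t)z_i|\le C\eta\log t$. Also $|Y_i(t)s_i|\le C\eta\log t$. Now (13) and (15) give
$$Wx_i=(\log t)W^*x_i+\lambda_i\int_T^tu_i+e_i(t),\qquad|e_i(t)|\le C\eta\log t+C\nu^2\lambda a_i.\tag{16}$$

*The gaps improve.* While $W$ is good, $w_{i,y_i}\ge3/4$. Hence $(u_i)_{y_i}-(u_i)_k\ge\varepsilon_i/2$ for every $k\ne y_i$. By (9), (12) and (16),
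$$\operatorname{gap}(Wx_i,y_i)\ge\tfrac{3\delta}4\log t+\lambda a_i/8.\tag{17}$$
It follows that $\dot a_i\le c\,e^{-\operatorname{gap}}\le e^{-\lambda a_i/8}$, and so $\lambda a_i\le8\log t$. Consequently,
$$|e_i(t)|\le\xi\log t,\qquad|\Delta_ix_j|\le\xi\log t,\qquad\text{where }\xi:=C(\eta+\nu)\le\delta/64.\tag{18}$$
By (13), (17) and (18), the leave-one-out flows also have gaps of at least $\frac\delta2\log t$.

*The negative curvature is integrable.* Let $t\ge2T$ and $r\in[t/2,t]$. The first two terms of (16) contribute nondecreasing functions of time to each difference $f_{y_i}-f_l$. So this difference at time $r$ exceeds its value at time $t$ by at most $4\xi\log t$.

Since $\varepsilon=p_y\sum_{l\notin S}e^{f_l-f_y}$ and $p_y\ge\frac12$, we obtain $\varepsilon_i(r)\ge\frac12t^{-4\xi}\varepsilon_i(t)$. Integrating over $r$ and using $\lambda a_i\le8\log t$ yields
$$\lambda\varepsilon_i(t)\le32\,t^{-1+4\xi}\log t.$$
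For $t\le2T$, the same bound holds because $\lambda\to0$.

By (17) and (18), $h_{ij}\le2c\,\varepsilon_j\,t^{-3\delta/4+4\xi}$. Also $\frac1n\sum_j\varepsilon_j\le L\le C/t$. Therefore
$$h_i(t)\le C\,t^{-1-3\delta/4+8\xi}\log t\le t^{-1-\delta/2}.$$
The integral of this bound from $T$ is at most $\frac12$ for large $T$. Hence $t_2=t_1$.

### Step 4: All later times

Let $\widehat W$ be the minimum-norm map with $(\widehat Wx_i)_{y_i}-(\widehat Wx_i)_l\ge1$ for all $i$ and $l\notin S_i$. Step 2 gives $\|\widehat W\|\le\|U\|\le C$, so $|\widehat Wx_i|\le C\sqrt n$.

Suppose that $W$ is good up to some $t\ge t_1$. Apply Lemma 2 on $[e^n,t]$ with $\widehat W$ and $\zeta=n^{-2}$. Since $\|W(e^n)\|\le Cn$ and $\log t\ge n^3$,
$$\|W(t)\|\le(\|\widehat W\|+Cn^{-2})\log t.$$
For $l\notin S_i$ we have $p_{i,l}\le nL\le Cn/t$. So $W(t)/((1-n^{-2})\log t)$ satisfies the constraints defining $\widehat W$, and (6) gives $\|W(t)/\log t-\widehat W\|\le C/n$.

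The normalized scores $W(t)x_i/\log t$ thus stay within $C/\sqrt n$ of their values at $t_1$. By (17) at $t_1$, the gaps are at least $\frac\delta2\log t$. By continuity, $W$ is good forever.

Now $1-w_y\le c\,e^{-\operatorname{gap}}$ and (11) give (5). For a test point, condition on $(s,y)$. By (5), each Gaussian variable $\langle W_y-W_k,x\rangle$ has positive mean, and the ratio of its mean to its standard deviation is at least $(1-C\eta)\varrho/\sigma$. A union bound over $k$ completes the proof. ∎

## C Proofs of Theorem 2 and Corollary 1

We first prove a lemma that also serves Theorem 5. Its opening step is the perceptron argument of Novikoff (1962).

Call $U$ a *guide* for a feature map $\phi$ if, almost surely, $\langle\omega-v,U\phi(s)\rangle\ge1$ for all probability vectors $\omega$ on $S$ with $\omega_y\ge1/c$ and all probability vectors $v$ on $S^c$. If $\|U\phi(s)-e_y\|_\infty\le1/(4c)$ on $\mathcal K$, where $e_y$ is the one-hot vector, then $2cU$ is a guide.

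**Lemma 3.** *Let $Q$ be $P$ or the empirical distribution. Let $f=A(t)\phi_t(s)$, with $A(0)=0$ and $\dot A=\mathbb E_Q[u\phi_t^\top]$. Suppose that:*

- *$u=\varepsilon(\omega-v)$, with $\omega$ a probability vector on $S$ and $\omega_y\ge1/c$, until the first time $T_0$ at which $\mathbb E_Q\varepsilon=\varepsilon_0$;*
- *afterwards, all parameters follow the gradient flow of $L=\mathbb E_Q\ell$;*
- *$Q$ is $(\theta,\alpha)$-rich with $\theta\le1/(12K\Lambda)$, and $\varepsilon_0$ is small in terms of $\alpha$ and $c$.*

*Put $g=\log(c/\varepsilon_0)$. For as long as $\phi_t$ is $K$-Lipschitz and has a fixed guide $U$ with $\|U\|\le\Lambda/2$:*

*(i) For $t\le T_0$, we have $\|A\|\le\Lambda g$ and $\varepsilon_0t\le\int_0^t\mathbb E_Q\varepsilon\le\Lambda^2g$.*

*(ii) For $t\ge T_0$, we have $\|\dot A\|\ge L/\Lambda$, $\|A\|\le3\Lambda\log(1/L)$, and $1-p_y\le c\sqrt L/\alpha$ on $\mathcal K$.*

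*Proof.* Initially $\mathbb E_Q\varepsilon\ge\alpha/c>\varepsilon_0$. Let $I(t)=\int_0^t\mathbb E_Q\varepsilon$. Before $T_0$, the guide gives $I\le\langle A,U\rangle\le\Lambda\|A\|/2$. By (4) and Jensen's inequality,
$$(\|A\|^2)'\le2\,\mathbb E_Q[\varepsilon\log(c/\varepsilon)]\le2g\,\mathbb E_Q\varepsilon.$$
Thus $\|A\|^2\le2gI\le g\Lambda\|A\|$, which proves (i).

For small $\varepsilon_0$ we have $g\le2\log(1/(2\varepsilon_0))$. At $T_0$, (7) gives $p_k\le\varepsilon_0^{2/3}/\alpha$ for $k\ne y$, so $p_y>\frac12$ on $\mathcal K$.

While $p_y\ge\frac12$ on $\mathcal K$, we have $\ell\le2\varepsilon$. Hence $L\le L(T_0)\le2\varepsilon_0$ and $\langle\dot A,U\rangle\ge L/2$. Lemma 2 gives
$$\|A\|\le\Lambda g+\Lambda\log(1/L)\le3\Lambda\log(1/L).$$
Now (7) yields $p_k\le\sqrt L/\alpha$, so $1-p_y\le c\sqrt{2\varepsilon_0}/\alpha\le\frac14$. The condition $p_y\ge\frac12$ therefore persists. ∎

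For the population flow, take $\phi(s)=s$. If a guide exists and the first hypothesis holds, Lemmas 2 and 3 give $T_0<\infty$ and $L\to0$. The flow then identifies the labels.

**Proof of Theorem 2.** We use this observation with $\omega=w$. In case (a), $w=e_y$ and $W^*$ is a guide.

In case (b), let $U_y$ be $c$ times the projection of $W_y^*-W_k^*$ onto the closed span of class $y$, for any $k\ne y$. For a signal of class $y$ we have $(Us)_y\ge c$, and the other coordinates vanish. So $U$ is a guide.

It remains to check that $w_y\ge1/c$. For signals of class $y$, put $D(s,t)=\langle\bar W_y-\bar W_k,s\rangle$. Then
$$\dot D(s,t)=\mathbb E\big[\mathbf 1_{y'=y}\langle s,s'\rangle\,(u_y-u_k)(s',S')\big].$$
If $k\notin S'$, then $u_y-u_k\ge0$. Otherwise, $u_y-u_k=\varepsilon w_k(e^{D(s',t)}-1)\ge\min\{D(s',t),0\}$. Hence $N(t)=\sup_s\max\{-D(s,t),0\}$ satisfies $N(t)\le C\int_0^tN$, so $N\equiv0$. The true label always has a largest score, and $w_y\ge1/c$. ∎

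**Proof of Corollary 1.** For orthonormal means, $W^*_k=\mu_k-\frac1c\sum_l\mu_l$ and $\varrho=1/\sqrt2$. Part (a) follows from Theorems 1 and 2(b) with $\delta=1-2/\sqrt\beta$. The Bayes error is within constant factors of the two-class testing error $\Phi(-\varrho/\sigma)=n^{-\beta/4+o(1)}$.

For (b), restrict attention to the shared candidate set. The Bayes error $e$ of predicting $y$ from $(x,S)$ is still at least $\Phi(-\varrho/\sigma)/C$. The examples are independent, so any method identifies all labels with probability at most $(1-e)^n\to0$. ∎

## D Proof of Theorem 3

Let $F=\frac1n\sum_i\mathrm{KL}(w_i\|p_i)$, where $w_i$ are the stored weights. Initially $F\le\log c$. Between refreshes, $W$ follows the gradient flow of the convex function $F$. A refresh lowers $F$ by exactly $\frac1n\sum_i\mathrm{KL}(w_i^{\rm old}\|w_i^{\rm new})$.

**Short periods.** Cauchy–Schwarz gives $\|W(t)\|^2\le t\log c$. By (8), $\frac1n\sum_i|Wz_i|^2\to0$ uniformly on $[0,R\tau]$. The speed of a convex gradient flow is nonincreasing, so $\|\dot W\|^2\le(\log c)/\tau\to0$ at the end of each period. The noise contributes only $O(\sqrt\lambda)$ to $\dot W$. Since the means are linearly independent, the average residual of each class tends to zero at these times.

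Fix $y$ and put $q^j=\operatorname{softmax}(W(j\tau)\mu_y)$. We obtain
$$q^{j+1}_k=q^j_k\,\mathbb E\Big[\frac{\mathbf 1_{k\in S}}{q^j(S)}\,\Big|\,y\Big]+o_P(1).$$
Without the error term, $q_y^j$ is nondecreasing from $1/c$, so $1\le1/q^j(S)\le c$. By (1), each step then multiplies $q_k/q_y$ by at most $1-(1-\gamma)/c$. The recursion is continuous where $q_y>0$, so the errors remain $o_P(1)$ for $R$ steps.

Since $w_y\ge p_y$ after a refresh, this proves the bound on the weights. It also bounds $\operatorname{gap}(W\mu_y,y)$ below by a positive constant, w.h.p. Since $\sigma^2\|W\|^2\le\lambda R\tau\log c\to0$, the test error tends to zero.

**Long periods.** Let $M=\log(\lambda\tau)$. By (8), some $U$ satisfies $Ux_i=M\mathbf 1_{S_i}$ for all $i$ and $\|U\|^2\le4cM^2/\lambda$. During the first period, convexity gives $(\|W-U\|^2)'\le2(F(U)-F(W))$. So at its end, and at all later times,
$$F\le c\,e^{-M}+\frac{\|U\|^2}{2\tau}\le\varphi:=\frac{c(1+2M^2)}{\lambda\tau}.$$
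All refreshes together lower $F$ by at most $\varphi$. By Pinsker's inequality and Cauchy–Schwarz, the weights move by at most $\sqrt{2R\varphi}\to0$ in average $\ell_1$ distance. Also $\frac1n\sum_i\|p_i-w_i\|_1\le\sqrt{2\varphi}$. Thus all but $o(n)$ predictions are within $o(1)$ of the uniform distribution on $S_i$.

Choose $k\ne y$ with $0<\Pr(k\in S\mid y)\le\gamma$, and put $b=W_y-W_k$ and $m=\langle b,\mu_y\rangle$. Apart from $o(n)$ exceptions, examples of class $y$ satisfy $\langle b,x_i\rangle\le1$ if $k\in S_i$, and $\langle b,x_i\rangle\ge3$ otherwise.

Each of these two groups has at least $\alpha n$ members, for a constant $\alpha>0$. In one of them, $|\langle b,z_i\rangle|\ge\max\{m,2\}/2$. By (8),
$$\max\{m,2\}\le4\sigma\|b\|\sqrt{d/(\alpha n)}.$$
The vector $b$ lies in the noise subspace. A test point of class $y$ is therefore misclassified with probability at least $\Phi(-m/(\sigma\|b\|))\ge\Phi(-4\sqrt{d/(\alpha n)})$. ∎

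## E Proof of Theorem 4

Let $s_1=e_1+2e_2+2e_3$, $s_2=e_2$ and $s_3=e_3$ in $\mathbb R^3$. Give them probabilities $\pi,\pi',\pi'$, where $\pi$ is small and $\pi'=(1-\pi)/2\ge\frac14$.

Under binomial flipping, each pair containing $y$ has probability $(1-q^2)/2$, and the full set has zero residual. After rescaling time, we may take $q=0$. The flow is symmetric under exchanging the indices 2 and 3.

Let $D=(\bar Ws_1)_2-(\bar Ws_1)_1$. At $s_1$ we have $w_1\le e^{-D}$, and the mean residual is $r(1,-\frac12,-\frac12)$ with $0\le r\le e^{-D}$. Put $\xi(t)=\pi\int_0^tr$.

Let $f$, $p$ and $\bar u$ be the scores, probabilities and mean residual at $s_2$. Then $\dot f=\pi'\bar u+\dot\xi\,(2,-1,-1)$, and the coordinates of $f$ sum to zero. With $b=f_1-f_3$ and $g=f_2+\xi$, we get
$$\dot b=\pi'(\bar u_1-\bar u_3)+3\dot\xi,\qquad\dot g=\pi'\bar u_2,\qquad D=3g-3b-\tfrac92\xi.$$
Direct calculation gives
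$$\bar u_1-\bar u_3=(p_1-p_3)\Big(\frac{p_2}{2(p_2+p_1p_3)}-1\Big),\qquad\bar u_2\ge\frac{p_2(1-p_2)}2.$$
The first expression has the sign opposite to $b$, so $|b|\le3\xi$. The second shows that $g\ge0$.

While $\xi\le1$, both $f_2-f_1$ and $f_2-f_3$ are within $3$ of $3g/2$. Hence $\dot g\ge e^{-3g/2}/C$ for an absolute constant $C$. After enlarging $C$, this gives
$$D\ge2\log(1+t/C)-14.$$
It follows that $\xi\le\pi Ce^{14}\le\frac12$ if $\pi$ is small enough. So $\xi$ never reaches $1$, and $w_1\le e^{-D}=O(t^{-2})$ at $s_1$. ∎

## F Proof of Theorem 5

**Kernels.** The one-hot label is continuous on the compact input support. By universality, some $U$ satisfies $\|Us-e_y\|_\infty\le1/(4c)$ on $\mathcal K$. So the signals are separable and a guide exists. The additive rule has $\omega_y=1/|S|\ge1/c$, and Lemma 3 shows that the population flow identifies the labels. Appendix B already allows a fixed warm-up.

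**Networks.** Let $\Theta=(A,B)$. A flow means an absolutely continuous solution of $\dot\Theta=\frac1n\sum_i(\partial_\Theta f(s_i))^\top u_i$, where $\operatorname{ReLU}'(0)$ may take any value in $[0,1]$. The chain rule holds almost everywhere, because a preactivation has derivative zero almost everywhere on its zero set. In particular, $\dot L=-\|\dot\Theta\|^2$ after the warm-up.

*A stable guide.* Finite ReLU networks are uniformly dense among continuous functions on a compact set (Leshno et al., 1993). Fix one, $\sum_ja_j\operatorname{ReLU}(\langle b_j,\tilde s\rangle)$, within $1/(12c)$ of $e_y$.

Replace unit $j$ by the average of the $N_j$ initial units whose weights lie in a small fixed ball around $b_j$. This adds error at most $1/(12c)$, and w.h.p. $N_j\ge m/C$. The resulting coefficients on $\phi_B(s)=\operatorname{ReLU}(B\tilde s)/\sqrt m$ have norm at most $\sum_j|a_j|\sqrt{m/N_j}\le C$.

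Also $\|B(0)\|\le C\sqrt m$ w.h.p., and $\|\phi_B(s)-\phi_{B(0)}(s)\|\le C\|B-B(0)\|/\sqrt m$. Hence there are constants $\kappa,K,\Lambda>0$ such that, throughout the ball $\|B-B(0)\|\le\kappa\sqrt m$, the features are $K$-Lipschitz and share a guide of norm at most $\Lambda/2$. Choose $\theta$ small, then $\alpha$ by richness, then $\varepsilon_0$ as in Lemma 3.

*Near initialization.* We have $\|\dot B\|\le C\|A\|\,\mathbb E_Q\varepsilon/\sqrt m$. By Lemma 3(i), the warm-up lasts a bounded time and moves $B$ by $o(1)$.

Put $G=\log(1/L)$, so that $G(T_0)\le\log(1/\varepsilon_0)$. Let $t_*>T_0$ be the first time at which $G=\kappa\sqrt m/(2\Lambda)$. By Lemma 2, the path after $T_0$ has length at most $\Lambda G$ while $B$ is in the ball. So $B$ cannot leave the ball before $t_*$, and Lemma 3(ii) applies on $[T_0,t_*]$. Moreover, $t_*$ is finite and $\|\Theta(t_*)\|^2\le Cm$, with $C$ independent of $\theta$ and $\varepsilon_0$.

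*All later times.* For $t\ge t_*$, put $\Gamma=G-\log(2cn)-1$. The width assumption gives $\Gamma\ge G/2$ and $\varepsilon_i\le nL\le\frac12$. By homogeneity and Lemma 1,
$$\langle\dot\Theta,\Theta\rangle=\frac2n\sum_i\varepsilon_i\langle w_i-v_i,f_i\rangle\ge2L(1-nL)\big(G-\log(2cn)\big)\ge2L\Gamma,$$
where the last step uses $nL\log(1/(nL))\le1$. Therefore
$$\dot\Gamma=\frac{\|\dot\Theta\|^2}L\ge\frac{\langle\dot\Theta,\Theta\rangle^2}{L\|\Theta\|^2}\ge\Gamma\,\big(\log\|\Theta\|^2\big)'.$$
So $\Gamma/\|\Theta\|^2$ is nondecreasing. It is at least $1/(C_1\sqrt m)$, with $C_1$ independent of $\theta$ and $\varepsilon_0$.

The network thus has Lipschitz constant at most $\|\Theta\|^2/\sqrt m\le C_1G$. If $\theta$ was chosen below $1/(4C_1)$, then (7) again gives $1-p_y\le c\sqrt L/\alpha$ on $\mathcal K$.

Finally, $\Gamma\ge\sqrt m/C$, so $\|\dot\Theta\|\ge2L\Gamma/\|\Theta\|\ge L/C$. Lemma 2 now gives $L(t)\le C/(t-T_0)$ for all $t>T_0$, which proves the claim. ∎
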